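# Sharp Bounds on Expected Redundancy for Lipschitz Markov Sources of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching nonasymptotic bounds are derived for the minimax per symbol expected redundancy of stationary $(d-1)$st order Markov sources on $[0,1]$ whose $d$-tuples have a $c$-Lipschitz density. The constants depend on neither the order nor the sample size $n$, and no mixing or positivity is assumed. For fixed $d$, the rate $n^{-2/(d+2)}$, obtained by Yu as a lower bound and conjectured to be optimal, is correct if and only if $c\le 1/E\|U\|$, where $U$ is uniform on the $d$-cube. For every larger $c$ the rate is $n^{-1/(d+1)}$. For any fixed $c$, the rate at $d=\log n$ is $(\log n)^{-1/2}$, and the redundancy tends to zero if and only if $d=n^{o(1)}$. The same lower bounds hold for Kullback-Leibler estimation of the density of $d$-tuples. That problem has a further transition, to inconsistency, which for first order sources occurs exactly at $c=3$.

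*Key Words and Phrases:* universal code, redundancy, Markov source, density estimation, minimax, phase transition.

*AMS subject classifications.* Primary 94A29, 62G07; secondary 62M05.

## 1. Introduction

A joint density $s$ of $n$ real observations can serve as a code. After a fine quantization, $-\log s(x^n)$ is essentially the length of a prefix codeword for $x^n$, apart from a term common to all $s$. We measure lengths in nats and write $D$ for the Kullback-Leibler divergence.

**Definition**

The **per symbol expected redundancy** of $s$ for a source with law $P^n$ is $n^{-1}D(P^n\|s)$. The **minimax redundancy** of a class is the infimum over $s$ of the supremum of this quantity over the class.

For regular parametric classes the minimax redundancy is of order $n^{-1}\log n$, cf. Rissanen (1986). Han, Jana and Wu (2023) give nonasymptotic results for Markov chains on large finite alphabets. For nonparametric iid classes the rate is governed by metric entropy, cf. Yu (1996), Haussler and Opper (1997) and Yang and Barron (1999). For the class of all ergodic sources there is no rate at all (Shields, 1993).

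Yu (1992) studied the passage between these situations through Markov sources of order $d-1$ whose $d$-tuple density is $c$-Lipschitz. Her main theorem states, for large $n$, the per symbol lower bound
$$
\frac{c^2}{32d}\Big(1-\frac{4d}{n}\Big)n^{-2/(d+2)}\prod_{j=1}^{d-1}\Big(1-\frac j{r_0}\Big),\qquad r_0=\Big(\frac{8nc^2}{27d}\Big)^{1/(d+2)},
$$
and a similar bound for estimating the $d$-tuple density. She conjectured that both rates are optimal. At $d=\log n$ she obtained the lower bound $(\log n)^{-5}$ for fixed $c$, and a constant lower bound for $c=(\log n)^{5/2}$.

Two other lines of work bear on the problem. The first concerns small densities. Birgé (1986) showed that Hellinger rates for smooth iid densities change when the densities may vanish. Bilodeau, Foster and Roy (2023, Example 3) obtain the exponent $1/(d+1)$, up to logarithms, for Lipschitz conditional probabilities with iid covariates of fixed dimension. Sart (2014) estimates Markov transition densities under smoothness conditions on their square roots.

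The second concerns growing dimension. Kühn, Mayer and Ullrich (2016) determined the approximation numbers of Sobolev classes uniformly in the dimension, and our quantity $m^{-1/2}$ below has the shape they found. Bizeul and Klartag (2025) obtained minimax rates for high-dimensional Lipschitz regression with iid design, in a range of subexponential sample sizes. Biau (2026) treats a related problem on the Boolean cube. These results do not cover Yu's class, in which densities must be stationary, the observed $d$-tuples overlap, and the chain need not mix.

In this paper we determine the minimax redundancy of Yu's class for all $d\ge2$, $n\ge 2d$ and $c>0$, up to factors depending on $c$ alone. Let $\gamma_d=1/E\|U\|$, with $U$ uniform on $[0,1]^d$. When the order is small compared with $\log n$, the answer is
$$
\frac1d\Big(\frac{c^d}{n}\Big)^{2/(d+2)}\quad\text{if } c\le\gamma_d,
\qquad\qquad
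\frac1{\sqrt d}\Big(\frac{c^d}{n}\Big)^{1/(d+1)}\quad\text{if } c>\gamma_d .
$$
Since $\gamma_d\sim\sqrt{3/d}$, every fixed $c$ exceeds $\gamma_d$ once the order is large.

The main work is in the lower bound. Section 2 replaces the usual hypercube subclass by a family indexed by a Gaussian vector. Section 3 bounds the information in this family without any mixing estimate, gives a matching code, and then treats growing orders and density estimation. Section 4 discusses what remains open. The lemmas are proved in the Appendix.

## 2. The Lipschitz Markov Class and a Gaussian Subclass

Let $J=[0,1]$, $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$, and let $\|\cdot\|$ be the Euclidean norm. For $d\ge2$, let $\mathcal M_d(c)$ be the set of probability densities $f$ on $J^d$ such that $|f(x)-f(x')|\le c\|x-x'\|$ and
$$
\int_J f(z,y)\,dy=\int_J f(y,z)\,dy=:\bar f(z),\qquad z\in J^{d-1}.
$$
Up to a translation of $J$, this is Yu's class. The marginal condition holds, in particular, for every symmetric $f$.

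The initial density $\bar f$ and the transition density $f(y|z)=f(z,y)/\bar f(z)$ define a stationary source $X_1,X_2,\dots$, and $P_f^n$ denotes the law of $X^n$. Put
$$
\rho_n=\frac1n\inf_s\sup_{f\in\mathcal M_d(c)}D(P_f^n\|s),\qquad
\mathcal E_n=\inf_{\hat g}\sup_{f\in\mathcal M_d(c)}E_fD(f\|\hat g),
$$
where $\hat g$ ranges over density estimators on $J^d$ based on $X^n$.

Throughout, $n\ge2d$. The windows $W_t=X_{t-d+1}^t$, $d\le t\le n$, each have density $f$, and there are $\nu=n-d+1\ge n/2$ of them. By the chain rule, whenever $D(f\|g)<\infty$,
$$
D(P_f^n\|P_g^n)=D(\bar f\|\bar g)+\nu\,[D(f\|g)-D(\bar f\|\bar g)]\le\nu D(f\|g).\tag{2.1}
$$
We also use the elementary inequalities
$$
\frac{(u-w)^2}{2\max(u,w)}\le u\log\frac uw-u+w\le\frac{(u-w)^2}{w}.\tag{2.2}
$$
Since $\log\int w\le\int w-1$, they imply that for any density $f$ and any a.e. positive integrable function $w$,
$$
D\Big(f\,\Big\|\,w\Big/\!\int w\Big)\le\int\frac{(f-w)^2}{w}.\tag{2.3}
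$$

We now define the rate. Jensen's inequality gives $\sqrt{3/d}\le\gamma_d\le2/\sqrt d<2$. Set
$$
p=\begin{cases}2,&c\le\gamma_d,\\ 1,&c>\gamma_d,\end{cases}\qquad M=nc^p,\qquad L=\max\{1,\log_2M\},
$$
$$
m=\begin{cases}d\,M^{2/(d+p)},&L\ge d,\\[4pt] \max\Big\{1,\ \dfrac{L}{\log_2(2d/L)}\Big\},&L<d,\end{cases}
\qquad\qquad \varepsilon_n=\Big(\frac c{\sqrt m}\Big)^p.\tag{2.4}
$$
Thus $m\ge1$ and $n\varepsilon_n=Mm^{-p/2}$. The subclass is built in three steps.

**1. A Gaussian field with a nonnegative covariance**

If $L\ge d$, let $q=\lceil M^{1/(d+p)}\rceil$ and take the product of Fejér kernels
$$
K(x)=\prod_{i=1}^d\Big|\frac1q\sum_{j=0}^{q-1}e^{4\pi\sqrt{-1}\,jx_i}\Big|^2 .
$$
If $L<d$, let $r=\min\{\lceil L\rceil,\lceil2m\rceil\}\le d$ and $b=\lfloor d/r\rfloor$. Choose disjoint sets $B_1,\dots,B_r\subset\{1,\dots,d\}$ of size $b$, and take
$$
K(x)=\prod_{j=1}^r\Big(\frac1b\sum_{i\in B_j}\cos4\pi x_i\Big)^2 .
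$$
In both cases $K\ge0$, $K(0)=1$, and $K$ has period $1/2$ in each coordinate. Write $\kappa=\int_{J^d}K$.

**Lemma 1** We have $K(x)=\sum_\omega\sigma_\omega\cos4\pi\langle\omega,x\rangle$, where $\sigma$ is a probability vector on $\{\omega\in\mathbb Z^d:\|\omega\|^2\le12m\}$. Moreover $\kappa\le1/(n\varepsilon_n)$.

Let $\Psi(x)$ be the vector with entries $\sqrt{\sigma_\omega}\cos4\pi\langle\omega,x\rangle$ and $\sqrt{\sigma_\omega}\sin4\pi\langle\omega,x\rangle$, so that $\langle\Psi(x),\Psi(y)\rangle=K(x-y)$. For a standard Gaussian vector $\xi$, put $G(x)=\langle\xi,\Psi(x)\rangle$. Then $EG(x)^2=1$.

**2. Making the field Lipschitz**

We modify $G$ where it or its derivatives are large. Dimension-free Lipschitz truncation was developed by Ambrosio, Bruè and Trevisan (2018), and Bizeul and Klartag (2025) use random polynomials, made Lipschitz, for lower bounds. Here Taylor's formula and the extension of McShane (1934) suffice.

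**Lemma 2** Let $\lambda=300$. There is a measurable function $H(x)=H_\xi(x)$, of period $1/2$ in each coordinate of $x$, such that $|H|\le\lambda$, $H$ is $88\lambda\sqrt m$-Lipschitz in $x$, and $E(H(x)-G(x))^2\le1/100$ for every $x$.

**3. Stationary base densities and their perturbation**

Let $a(y)=\min\{1,8y,4-8y\}$ on $[0,1/2]$, and extend it by $a(y+1/2)=-a(y)$. Put $\phi(x)=a(x_1)a(x_d)$. The function $\phi H$ changes sign when either $x_1$ or $x_d$ is shifted by $1/2$. It therefore integrates to zero in each of these variables. As in Yu's construction, this sign symmetry will preserve stationarity.

Let $\bar c=\min(c,2)$ and $k=\lceil512/\bar c^{\,2}\rceil$. We choose a density $f_*$ and a set $Z\subset J^d$ as follows.

(a) If $c\le\gamma_d$, take $f_*=1$ and $Z=\{x:a(x_1)=a(x_d)=1\}$.

(b) If $c>\gamma_d$ and $d\ge2k$, take
$$
f_*(x)=1-\frac1k\sum_{i=1}^ka(x_i)a(x_{d-k+i}),
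$$
and let $Z$ be the set, of volume $16^{-k}$, on which all $2k$ factors equal $1$. Integrating out either $x_1$ or $x_d$ gives the same marginal $1-k^{-1}\sum_{i<k}a(z_i)a(z_{d-k+i})$, which is at least $1/k$. The Lipschitz constant of $f_*$ is at most $8\sqrt{2/k}\le\bar c/2$.

(c) If $c>\gamma_d$ and $d<2k$, take the symmetric density $f_*(x)=\alpha(\|x\|-h\sqrt d)_+$ and $Z=[h/2,h]^d$. The normalizing constant $\alpha$ tends to $\gamma_d<\bar c$ as $h\to0$. Fix $h=h(\bar c,d)>0$ such that $h\sqrt d\le1/8$ and $\alpha<\bar c$.

Call a positive constant *admissible* if it is absolute in case (a) and depends only on $\bar c$ in cases (b) and (c). For a given $\bar c$, case (c) involves finitely many $d$. Hence the volume $v$ of $Z$ and $\phi_0=\min_Z\phi$ are bounded below by admissible constants, and $f_*\in\mathcal M_d(\theta c)$ for an admissible $\theta<1$.

In cases (b) and (c), $f_*$ vanishes on $Z$, and we set $\ell=\frac12\min\{1,c/\sqrt m\}$. In case (a) we set $\ell=1$. For $0<\eta\le(1-\theta)/100$, define
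$$
\delta=\eta\min\{1,c/\sqrt m\},\qquad f_0=(1-\ell)f_*+\ell,\qquad f_\xi=f_0+\frac\delta\lambda\,\phi H_\xi .
$$
Then
$$
\delta\le2\eta\ell\le\ell/2,\qquad \eta^2\min(1,\varepsilon_n)\le\delta^2/\ell\le2\eta^2\varepsilon_n.\tag{2.5}
$$
The perturbation is bounded by $\delta$, and its Lipschitz constant is at most $\delta(12+88\sqrt m)\le100\eta c$. Also $f_0\ge\ell$, with equality on $Z$. Thus, for every $\xi$,
$$
f_\xi\in\mathcal M_d(c),\qquad \bar f_\xi=\bar f_0,\qquad \ell/2\le f_\xi\le3\ell/2\ \text{ on }Z.\tag{2.6}
$$

## 3. Nonasymptotic Minimax Bounds on Redundancy

Draw $\xi$ as above, and then draw $X^n$ from $P^n_{f_\xi}$. Let $I=I(\xi;X^n)$ be their mutual information. The mixture code minimizes the average redundancy, so $n\rho_n\ge I$. Comparing the mixture with the code $P^n_{f_0}$, and using (2.1) and (2.3), we also get $I\le\nu\delta^2/\ell$. By (2.5) and Lemma 1,
$$
I\le4\eta^2\nu\ell,\qquad I\kappa\le2\eta^2.\tag{3.1}
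$$
We shall show that this much information cannot predict $H$ at the visited windows. Each visit to $Z$ then contributes to $I$.

A distribution with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. This follows from the variational formula for $D$, applied to $\langle\mu,\xi\rangle$. Applied to the posterior, it gives $E\|E(\xi|X^n)\|^2\le2I$. Consequently, as in Russo and Zou (2016), every square integrable vector $Y$ that is a function of $X^n$ satisfies
$$
(E\langle\xi,Y\rangle)^2\le2I\;E\|Y\|^2.\tag{3.2}
$$
The dependence between windows enters only through the next lemma, which includes overlapping windows.

**Lemma 3** There is an admissible $\Gamma\ge1$, independent of $\eta$, such that for every $\xi$ and all $d\le t'<t\le n$,
$$
E_{f_\xi}\big[1_Z(W_{t'})1_Z(W_t)K(W_t-W_{t'})\big]\le\Gamma\ell^2\kappa .
$$

Fix an admissible $\eta\le(1-\theta)/100$ with $\eta\le v/(32\lambda\sqrt\Gamma)$, and let $\hat H_t(x)=E[H(x)|X^{t-1}]$. Since $\bar f_\xi$ does not depend on $\xi$, the predictive density of $X_t$ is
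$$
y\mapsto\frac{(f_0+\delta\phi\hat H_t/\lambda)(z,y)}{\bar f_0(z)},\qquad z=X_{t-d+1}^{t-1}.
$$
Its expected divergence from the true transition density, $E\,D(f_\xi(\cdot|z)\,\|\,\cdot\,)$, is $I(\xi;X_t|X^{t-1})$. Apply the left side of (2.2) to this divergence and keep only those $y$ with $(z,y)\in Z$. For these $y$ both numerators are at most $3\ell/2$, and $1/\bar f_0(z)\ge2f_\xi(y|z)/(3\ell)$. Summing over $t$ gives
$$
I\ge\frac{2\delta^2\phi_0^2}{9\lambda^2\ell^2}\,\|H-\hat H\|_*^2,
\qquad\text{where}\quad
\langle F,F'\rangle_*=E\sum_{t=d}^n1_Z(W_t)F_t(W_t)F'_t(W_t).\tag{3.3}
$$
Here $G_t=G$ and $H_t=H$.

Put $\tau=\nu\ell v$. Given $\xi$, each window has density $f_\xi$. Hence (2.6) and Lemma 2 give
$$
\|G\|_*^2\ge\tau/2,\qquad\|G-H\|_*^2\le3\tau/200\le\tau/16 .
$$
Next, $\langle G,\hat H\rangle_*=E\langle\xi,Y\rangle$ with $Y=\sum_t1_Z(W_t)\hat H_t(W_t)\Psi(W_t)$. Since $K\ge0$ and $|\hat H_t|\le\lambda$, Lemma 3 yields
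$$
E\|Y\|^2\le\lambda^2\sum_{t,t'}E\big[1_Z(W_{t'})1_Z(W_t)K(W_t-W_{t'})\big]\le\lambda^2\Big(\frac32\nu\ell+\Gamma\nu^2\ell^2\kappa\Big).
$$
By (3.1) and (3.2),
$$
\langle G,\hat H\rangle_*^2\le(12+4\Gamma)\lambda^2\eta^2\nu^2\ell^2\le(\tau/8)^2 .
$$
Therefore $\|G-\hat H\|_*^2\ge\tau/2-\tau/4=\tau/4$, and the triangle inequality gives $\|H-\hat H\|_*^2\ge\tau/16$. Substituting in (3.3) and using (2.5),
$$
\rho_n\ge\frac In\ge\frac{v\phi_0^2}{144\lambda^2}\,\frac{\delta^2}{\ell}\ge\frac{v\phi_0^2\eta^2}{144\lambda^2}\min(1,\varepsilon_n).\tag{3.4}
$$

The same subclass serves for estimation. The Bayes estimator under Kullback-Leibler loss is $f_0+\delta\phi\tilde H/\lambda$, where $\tilde H(x)=E[H(x)|X^n]$. Write $\langle F,F'\rangle_Z=E\int_ZFF'$. Then $\|G\|_Z^2=v$ and $\|G-H\|_Z^2\le v/100$. Taking $Y=\int_Z\tilde H\Psi$ in (3.2), for which $\|Y\|^2\le\lambda^2\kappa$, gives $\langle G,\tilde H\rangle_Z\le2\lambda\eta\le v/16$. It follows that $\|H-\tilde H\|_Z^2\ge v/4$. By (2.2),
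$$
\mathcal E_n\ge\frac{\delta^2\phi_0^2}{3\lambda^2\ell}\|H-\tilde H\|_Z^2\ge\frac{v\phi_0^2\eta^2}{12\lambda^2}\min(1,\varepsilon_n).\tag{3.5}
$$

For the upper bound we mix over a net, following Yang and Barron (1999). The net must be controlled uniformly in $d$ and up to $c=\gamma_d$, where the densities begin to vanish.

**Lemma 4** There are an absolute constant $C$ and a finite set $\mathcal N\subset\mathcal M_d(c)$ of a.e. positive densities such that $\log|\mathcal N|\le Cn\varepsilon_n$ and $\min_{g\in\mathcal N}D(f\|g)\le C\varepsilon_n$ for all $f\in\mathcal M_d(c)$.

Let $s$ be the uniform mixture of the $P_g^n$, $g\in\mathcal N$. By (2.1),
$$
D(P_f^n\|s)\le\log|\mathcal N|+\nu\min_{g\in\mathcal N}D(f\|g)\le2Cn\varepsilon_n .
$$
Together with (3.4) and (3.5), this proves the main result.

**Theorem 1** Let $d\ge2$, $n\ge2d$ and $c>0$, and let $\varepsilon_n$ be given by (2.4). Then
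$$
A\min(1,\varepsilon_n)\le\rho_n\le C\varepsilon_n\qquad\text{and}\qquad\mathcal E_n\ge A\min(1,\varepsilon_n).
$$
The constant $C$ is absolute. The constant $A>0$ is absolute if $c\le\gamma_d$ or $c\ge2$, and otherwise depends only on $c$. □

**Remark:** Since $\varepsilon_n\le\max(c,c^2)$, the two bounds on $\rho_n$ always agree up to a factor depending only on $c$. The sources used in the lower bound have continuous, strictly positive transition densities. The bound therefore remains valid if the class is restricted to uniformly ergodic sources.

For a fixed order, Theorem 1 settles Yu's conjecture on redundancy. We write $\asymp$ for equality up to positive factors independent of $n$.

**Corollary 1** For fixed $d$ and $c$,
$$
\rho_n\asymp n^{-2/(d+2)}\ \text{ if }c\le\gamma_d,\qquad\quad\rho_n\asymp n^{-1/(d+1)}\ \text{ if }c>\gamma_d.\qquad\square
$$

Because the constants are free of $d$, the order may also grow with $n$.

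**Corollary 2**

(i) If $c$ is fixed and $d=\lceil\log n\rceil$, then $\rho_n\asymp(\log n)^{-1/2}$.

(ii) If $d=\lceil\log n\rceil$ and $c=c_n\ge2$, then $\rho_n\to0$ if and only if $c_n=o(\sqrt{\log n})$.

(iii) If $c$ is fixed and $2\le d_n\le n/2$, then $\rho_n\to0$ if and only if $\log d_n=o(\log n)$. For every $c>0$, the minimax redundancy of $\bigcup_d\mathcal M_d(c)$ stays bounded away from zero as $n\to\infty$.

**Proof:** In (i), and in (ii) when $c_n\le\log n$, we have $p=1$ and $m\asymp\log n$ for large $n$. Larger $c_n$ are covered by the monotonicity of $\rho_n$ in $c$.

In (iii), $L\sim\log_2n$, and $\rho_n\to0$ exactly when $m\to\infty$. If $L\ge d_n$, then $m\ge d_n2^{L/d_n}\ge L$. Along indices with $L<d_n$, we have $m\to\infty$ exactly when $\log_2(2d_n/L)=o(L)$, that is, when $\log d_n=o(\log n)$. For the last claim take $d_n=\lfloor n/2\rfloor$, for which $m$ is bounded. □

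It remains to ask when the estimation bound is attained. Let $U_{(i)}$ be $U$ with its $i$th coordinate deleted, and define
$$
\frac1{\gamma_d'}=\max_{z\in J^{d-1}}E\min\{\|U_1^{d-1}-z\|,\|U_2^d-z\|\},\qquad
\frac1{\gamma_d''}=E\min_i\|U_{(i)}\| .
$$
For $y\in J$, the variable $|U_i-y|$ is stochastically no larger than $U_i$. This fact and the choice $z=0$ give $\gamma_d<\gamma_d'\le\gamma_d''$ and $\gamma_2'=\gamma_2''=3$. Also $\gamma''_d/\gamma_d\to1$, because $\|U_{(i)}\|\ge\|U\|-1$. The next theorem is proved in the Appendix.

**Theorem 2** Fix $d$ and $c$. If $c<\gamma_d'$, then $\mathcal E_n\asymp\varepsilon_n$. If $c>\gamma_d''$, then $\inf_n\mathcal E_n>0$.

For first order sources, $\gamma_2=3/(\sqrt2+\log(1+\sqrt2))\approx1.307$, and the orders of magnitude are as follows.

| Lipschitz constant | Redundancy $\rho_n$ | Estimation error $\mathcal E_n$ |
|---|---|---|
| $0<c\le\gamma_2$ | $n^{-1/2}$ | $n^{-1/2}$ |
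| $\gamma_2<c<3$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $c>3$ | $n^{-1/3}$ | bounded away from $0$ |

## 4. Discussion

The two rates have a simple interpretation. Oscillations of frequency $\sqrt m$ and height $c/\sqrt m$ cannot be learned from $n$ symbols. They cost the square of their height per symbol where the density is of order one. Where the density is as small as the oscillation, they cost the height itself. Regions of the second kind with nonvanishing volume become available exactly when $c>\gamma_d$.

Yu (1992) asked whether the Lipschitz constant should be allowed to grow with the order. Corollary 2 shows that no growth is needed to rule out a uniform redundancy rate over all orders. It also shows that a fixed constant permits universal coding at every subpolynomial order. Theorem 2 separates coding from estimation: a code needs only the transitions within the component that the path visits, whereas an estimator of $f$ needs the weights of the other components too.

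Some questions are left open. We have not found the best dependence of $A$ on $c$ for $\gamma_d<c<2$, or the growth of $\rho_n$ when $c$ increases so fast that $\varepsilon_n\to\infty$. The upper bound in Theorem 2 is for fixed $d$. That theorem does not cover $\gamma_d'\le c\le\gamma_d''$, which is the single point $c=3$ when $d=2$. Finally, we make no claim that the mixture code can be computed efficiently.

## Appendix

**Proof of Lemma 1:** Each factor of $K$ is even and has nonnegative Fourier coefficients summing to one, so the same is true of $K$.

If $L\ge d$, the frequencies satisfy $\|\omega\|^2\le d(q-1)^2\le m$, and $\kappa=q^{-d}\le M^{p/(d+p)}/M\le m^{p/2}/M$.

If $L<d$, each block contributes at most $4$ to $\|\omega\|^2$, so $\|\omega\|^2\le4r\le12m$. Here $\kappa=(2b)^{-r}$. When $r=\lceil L\rceil$, this is at most $2^{-L}$. Otherwise $2m\le r<L$ and $2b\ge\max(2,d/L)\ge(2d/L)^{1/2}$, so again $\kappa\le(2d/L)^{-m}\le2^{-L}$. Finally, $2^{-L}\le1/M\le m^{p/2}/M$. □

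**Proof of Lemma 2:** Let $\Omega=44\sqrt m\ge4\pi\sqrt{12m}$. Let $\nabla^jG$ be the vector of all $d^j$ partial derivatives of order $j$, and put
$$
T(x)=\sum_{j\ge0}\frac{\|\nabla^jG(x)\|}{j!\,\Omega^j},\qquad S=\{x\in\mathbb R^d:T(x)\le\lambda\}.
$$
The series converges uniformly for bounded $\xi$, so $T$ is continuous in $(\xi,x)$. By Lemma 1,
$$
E\|\nabla^jG(x)\|^2=\sum_\omega\sigma_\omega\|4\pi\omega\|^{2j}\le\Omega^{2j}.
$$
A centered Gaussian vector $Y$ satisfies $E\|Y\|^4\le3(E\|Y\|^2)^2$. Minkowski's inequality therefore gives $ET(x)^4\le3e^4$.

Let $x,y\in S$. If $\|x-y\|\le1/\Omega$, Taylor's series and the Cauchy-Schwarz inequality give
$$
|G(y)-G(x)|\le\sum_{j\ge1}\frac{\|\nabla^jG(x)\|\,\|y-x\|^j}{j!}\le\lambda\Omega\|y-x\|.
$$
Otherwise $|G(y)-G(x)|\le2\lambda\le2\lambda\Omega\|y-x\|$. So $G$ is $2\lambda\Omega$-Lipschitz on $S$.

Let $H(x)$ be $\inf_{y\in S}\{G(y)+2\lambda\Omega\|x-y\|\}$ clipped to $[-\lambda,\lambda]$, with $H=\lambda$ if $S$ is empty. This function is lower semicontinuous in $(\xi,x)$, hence measurable. It is periodic and $2\lambda\Omega$-Lipschitz in $x$, and it equals $G$ on $S$. Off $S$ we have $|H-G|\le2T$. Thus
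$$
E(H(x)-G(x))^2\le4E\big[T(x)^21\{T(x)>\lambda\}\big]\le12e^4/\lambda^2<1/100.\qquad\square
$$

**Proof of Lemma 3:** Fix $\xi$, and let $V_j=X_j\bmod\frac12$. By periodicity, $K_{t',t}:=K(W_t-W_{t'})$ is a function of $V^t$.

Suppose first that the $V_j$ are iid uniform. Each difference $V_{t-d+i}-V_{t'-d+i}$, $i=1,\dots,d$, involves a variable later than all those in the preceding differences. These differences are therefore iid uniform modulo $1/2$, and
$$
EK_{t',t}=\kappa.\tag{A.1}
$$

In cases (a) and (b), $f_\xi(z,y)-\bar f_0(z)$ changes sign when $y$ is shifted by $1/2$. Hence $f_\xi(y|z)+f_\xi(y+\frac12|z)=2$ for $0\le y<\frac12$, and $V_j$ is uniform given $X^{j-1}$ for every $j\ge d$. By stationarity all the $V_j$ are iid uniform, so (A.1) holds. This proves case (a), with $\Gamma=1$.

In case (b), given $X^{j-1}$ and $V_j$, the symbol $X_j$ takes two possible values $y$, with probabilities $f_\xi(y|z)/2$. At most one of them has $a(y)=1$. By (2.6) and $\bar f_0\ge1/k$,
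$$
P(W_j\in Z\mid X^{j-1},V_j)\le k\ell,\qquad j\ge d.\tag{A.2}
$$
Taking $j=t$ bounds the expectation in the lemma by $k\ell\,E[1_Z(W_{t'})K_{t',t}]$. The vector $V_{t'+1}^t$ is independent of $X^{t'}$, so $E[K_{t',t}|X^{t'}]$ is a nonnegative function of $V^{t'}$. We may thus apply (A.2) again with $j=t'$, and then (A.1). This gives the claim with $\Gamma=k^2$.

In case (c), $\bar f_0\ge\frac\alpha2\int_J(y-\frac18)_+\,dy\ge\alpha/6$. All transition densities are therefore at most $B=6(\alpha\sqrt d+1)/\alpha$, and on $Z$ they are at most $9\ell/\alpha$. Consider the joint density of the distinct symbols in $W_{t'}$ and $W_t$, at a point where both windows lie in $Z$. The window $W_{t'}$ contributes a factor at most $3\ell/2$, the symbol $X_t$ a factor at most $9\ell/\alpha$, and each of the at most $d-1$ other symbols a factor at most $B$. By (A.1), the Lebesgue integral of $K_{t',t}$ over these symbols is $\kappa$. Hence the claim holds with $\Gamma=\max\{1,14B^{d-1}/\alpha\}$, maximized over the finitely many $d$ concerned. □

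For Lemma 4 we need the following estimate. It combines the usual volume bound for ellipsoids with lattice point counts of the kind in Kühn, Mayer and Ullrich (2016). In it and in the proof of Lemma 4, $C$ denotes absolute constants.

**Lemma A** The $1$-Lipschitz functions on $J^d$ can be covered by at most $\exp(CMm^{-p/2})$ sets, within each of which $\operatorname{Var}(F(U)-F'(U))\le C/m$.

**Proof:** Expand $F$ in the orthonormal cosine basis of $L^2(J^d)$, indexed by $\omega\in\{0,1,\dots\}^d$. Its coefficients satisfy $\sum\pi^2\|\omega\|^2F_\omega^2=\int\|\nabla F\|^2\le1$.

Fix $u\ge1$. Let $\zeta=1/(\pi\sqrt u)$ and $N(u)=\#\{\omega:0<\|\omega\|^2\le u\}$. The coefficients with $\|\omega\|^2>u$ have norm at most $\zeta$. Those with $0<\|\omega\|^2\le u$ lie in an ellipsoid whose semiaxes $1/(\pi\|\omega\|)$ are all at least $\zeta$. Take a maximal $\zeta$-separated subset of this ellipsoid. The balls of radius $\zeta/2$ about its points are disjoint and lie in $3/2$ times the ellipsoid. Comparing volumes, we obtain a cover by at most $e^{\mathcal H(u)}$ sets, within which the variance is at most $8\zeta^2\le1/u$, where
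$$
\mathcal H(u)=\sum_{0<\|\omega\|^2\le u}\log\frac{3\sqrt u}{\|\omega\|}=N(u)\log3+\frac12\int_1^uN(y)\frac{dy}y .
$$

For an integer $u\le d$ we have $N(u)\le\binom{d+u}u\le(2ed/u)^u$ and $\log(3\sqrt u)\le2^u$. Hence
$$
\mathcal H(u)\le(12d/u)^u.\tag{A.3}
$$
For $u\ge d$ we have $N(u)\le e^d\big(\sum_{j\ge0}e^{-dj^2/u}\big)^d\le(6\sqrt{u/d})^d$. Hence
$$
\mathcal H(u)\le\Big(\log3+\frac{\log d}2+\frac1d\Big)(6\sqrt{u/d})^d\le(12\sqrt{u/d})^d.\tag{A.4}
$$

If $m\ge576d$, then $L\ge d$. Taking $u=m/576$ in (A.4) gives
$$
\mathcal H(u)\le2^{-d}M^{d/(d+p)}=2^{-d}d^{p/2}Mm^{-p/2}\le Mm^{-p/2}.
$$

If $m<576d$, put $L'=\min(L,d)$, $\Lambda=\log_2(2d/L')\ge1$ and $m_0=L'/\Lambda$. Then $m\le576\max(1,m_0)$. When $m_0<20$, a single set suffices, since all the variances are at most $4/\pi^2$. Otherwise take $u=\lfloor m_0/20\rfloor\ge m/C$. The function $u\log_2(12d/u)$ increases on $(0,d]$, so (A.3) gives
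$$
\log_2\mathcal H(u)\le\frac{L'}{20\Lambda}(\log_2120+\Lambda+\log_2\Lambda)\le\frac{L'}2 .
$$
Here $L'\ge20$, $2^{L'}\le M$ and $m\le576L'$. Therefore $\mathcal H(u)\le2^{L'}/L'\le576M/m\le576Mm^{-p/2}$. □

**Proof of Lemma 4:** Suppose $p=1$. Apply Lemma A to the functions $f/c$, and choose one member $g_0$ of $\mathcal M_d(c)$ from each resulting nonempty set. Every $f$ then has a representative with $\int(f-g_0)^2\le C\varepsilon_n^2$. Let $\mathcal N$ consist of the densities $g=(g_0+\varepsilon_n)/(1+\varepsilon_n)\in\mathcal M_d(c)$. By (2.3),
$$
D(f\|g)\le\varepsilon_n^{-1}\int(f-g_0-\varepsilon_n)^2\le(C+1)\varepsilon_n .
$$

Suppose $p=2$, so that $c\le\gamma_d$. We first bound every $g\in\mathcal M_d(c)$ from below. For $x\in J^d$, let $t_i=\min(x_i,1-x_i)$ and $\bar t=d^{-1}\sum t_i$. For $0\le y\le1-t_i$,
$$
P(|U_i-x_i|\le y)=\min(2y,y+t_i)\ge y/(1-t_i).
$$
So $|U_i-x_i|$ is stochastically no larger than $(1-t_i)U_i$, and
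$$
E\|U-x\|\le E\Big(\sum_i(1-t_i)U_i^2\Big)^{1/2}\le(1-\bar t\,)^{1/2}E\|U\|.
$$
The last step averages over cyclic shifts of $(t_i)$ and uses the concavity of the square root. Since $1=Eg(U)\le g(x)+cE\|U-x\|$ and $cE\|U\|\le1$,
$$
g(x)\ge1-(1-\bar t\,)^{1/2}\ge\frac{\bar t}2\ge\frac12\prod_it_i^{1/d}.\tag{A.5}
$$

Let $\mu$ be the product probability measure with density $w(x)=\prod_i(1-1/d)(2t_i)^{-1/d}$. As $(1-1/d)^d\ge1/4$, we have $w\ge1/4$, and (A.5) gives $1/g\le16w$.

Each factor of $w$ is at least $1/2$. Hence the coordinatewise quantile map $R$, which carries the uniform law to $\mu$, is $2$-Lipschitz. Apply Lemma A to the functions $(f\circ R)/(2c)$, and let $\mathcal N$ contain one member of $\mathcal M_d(c)$ from each nonempty set. Every $f$ then has a $g\in\mathcal N$ with $\operatorname{Var}_\mu(f-g)\le Cc^2/m=C\varepsilon_n$.

Let $\Delta=\int(f-g)\,d\mu$. Since $\int(f-g)\,dx=0$, we have $\Delta^2\le\int(f-g-\Delta)^2dx\le4\operatorname{Var}_\mu(f-g)$. By (2.3),
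$$
D(f\|g)\le16\int(f-g)^2d\mu\le80\operatorname{Var}_\mu(f-g)\le 80C\varepsilon_n.\qquad\square
$$

**Proof of Theorem 2:** Constants in this proof may depend on $d$ and $c$.

*The case $c<\gamma_d'$.* The lower bound is part of Theorem 1. For the upper bound we first show that the class mixes uniformly.

If $\bar f(z)=0$, then $f(z,\cdot)=f(\cdot,z)=0$, and so $f(x)\le c\min\{\|x_1^{d-1}-z\|,\|x_2^d-z\|\}$. Integration gives $1\le c/\gamma_d'$, a contradiction. The class $\mathcal M_d(c)$ is compact in the supremum norm. Hence there is a $\beta>0$ with $\bar f\ge\beta$ throughout the class.

Consecutive blocks of $d-1$ symbols form a Markov chain whose transition density $Q(z,z')$ is continuous in $(f,z,z')$. The operator $Q$ is compact on the mean zero subspace of $L^2(\bar f)$, so its norm there is attained. Suppose the norm is $1$, attained at $F\ne0$. Equality in Jensen's inequality shows that, for almost every $z$, $F$ equals the constant $QF(z)$ almost everywhere on $\{Q(z,\cdot)>0\}$. By uniform continuity, these sets overlap in positive measure for nearby $z$. The continuous function $QF$ is thus locally constant, hence constant. Its mean is zero, so $QF=0$, a contradiction.

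The norm is therefore less than $1$. It is continuous in $f$, being the norm on $L^2(dz)$ of the operator with kernel $\{\bar f(z)/\bar f(z')\}^{1/2}\{Q(z,z')-\bar f(z')\}$. By compactness it is at most some $\vartheta\in(0,1)$ on the whole class. Applying $Q^{j-1}$ to the bounded mean zero function $Q(\cdot,z')-\bar f(z')$, and using Cauchy-Schwarz in the last application, gives $|Q^j(z,z')-\bar f(z')|\le C\vartheta^j$. Fix $j$ such that $Q^j(z,z')\ge\bar f(z')/2$ for all $f,z,z'$.

To estimate $\bar f$, take the histogram of the blocks on cubes of side $h\asymp n^{-1/(d+1)}$. By the bound $\vartheta$, the relative frequency of each cube has variance at most $Ch^{d-1}/n$. The integrated squared risk is therefore at most
$$
C\Big(h^2+\frac1{nh^{d-1}}\Big)\le C'n^{-2/(d+1)}=O(\varepsilon_n).
$$
Take the maximum of the histogram and $\beta$, which does not increase this risk, and normalize to get $\tilde f$. By (2.3), $ED(\bar f\|\tilde f)\le C\varepsilon_n$.

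To estimate the transition density, use the windows $(z_i,y_i)=W_{t_i}$, where $t_1=d$ and $t_{i+1}=t_i+j(d-1)+1$. There are $n'\ge n/C$ of them. Given the earlier selected windows, $z_i$ has density at least $\bar f/2$. Given these and $z_i$, the symbol $y_i$ has density $f(\cdot|z_i)$.

Let $g_i(y|z)$ be the mixture of the $g(y|z)$, $g\in\mathcal N$, with weights proportional to $\prod_{l<i}g(y_l|z_l)$. Then $\prod_ig_i(y_i|z_i)=|\mathcal N|^{-1}\sum_g\prod_ig(y_i|z_i)$, and so
$$
\frac12\sum_iE\int\bar f(z)D\big(f(\cdot|z)\|g_i(\cdot|z)\big)dz\le\sum_iE\log\frac{f(y_i|z_i)}{g_i(y_i|z_i)}\le\log|\mathcal N|+n'\min_{g\in\mathcal N}D(f\|g).
$$
By Lemma 4, convexity and the chain rule, the estimator $\hat g(z,y)=\tilde f(z)\sum_ig_i(y|z)/n'$ has risk at most $C\varepsilon_n$.

*The case $c>\gamma_d''$.* For small $h>0$, the symmetric density $f_1(x)=\alpha(\min_i\|x_{(i)}\|-h)_+$ has $\alpha<c$. Also $\bar f_1(z)=0$ whenever $\|z\|\le h$. Let $f_2$ be the product of $d$ copies of a Lipschitz density on $J$ supported in $[0,h/\sqrt d]$. For small $w>0$, the mixture $f=(1-w)f_1+wf_2$ belongs to $\mathcal M_d(c)$.

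The sets $\{\bar f_1>0\}$ and $\{\bar f_2>0\}$ are disjoint, so on each of them $f$ has the transition density of the corresponding component. Hence
$$
P_f^n=(1-w)P_{f_1}^n+wP_{f_2}^n\ge(1-w)P_{f_1}^n .
$$
The total variation distance between $f$ and $f_1$ is $w$. By Pinsker's inequality, $D(f_1\|g)+D(f\|g)\ge w^2$ for every density $g$. The risks of any estimator at $f_1$ and at $f$ therefore sum to at least $(1-w)w^2$, for every $n$. □

## References

[1] Ambrosio, L., Bruè, E. and Trevisan, D. (2018). Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces. *Adv. Math.* **339** 426-452.

[2] Biau, G. (2026). Resolvable Fourier degree and minimax estimation on the Boolean hypercube. arXiv:2609.15595.

[3] Bilodeau, B., Foster, D. J. and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.* **51** 762-790.

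[4] Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Th. Rel. Fields* **71** 271-291.

[5] Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[6] Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inform. Theory* **69** 3920-3959.

[7] Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** 2451-2492.

[8] Kühn, T., Mayer, S. and Ullrich, T. (2016). Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.* **54** 3625-3647.

[9] McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837-842.

[10] Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080-1100.

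[11] Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*, PMLR **51** 1232-1240.

[12] Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 1028-1068.

[13] Shields, P. C. (1993). Universal redundancy rates do not exist. *IEEE Trans. Inform. Theory* **39** 520-524.

[14] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564-1599.

[15] Yu, B. (1992). Lower bounds on expected redundancy for classes of continuous Markov sources. Technical Report 891, Department of Statistics, University of Wisconsin-Madison.

[16] Yu, B. (1996). Lower bounds on expected redundancy for nonparametric classes. *IEEE Trans. Inform. Theory* **42** 272-275.
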